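\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\rs}{\rho_{\mathrm{s}}}
\newcommand{\rmg}{\rho_{\mathrm{m}}}
\newcommand{\lmax}{\lambda_{\max}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\poly}{poly}

\title{Which Clustering Withstands the Most Distribution Shift?\\
Approximation Schemes for Covariance-Constrained Subpopulations}
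\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bayati, Salapaka, and Talebi showed that the shift needed to split a cluster, or to merge several, is a function of a covariance matrix. Their result evaluates a clustering that has already been chosen. We study how to choose one. The obstacle is a nonconvex problem that also underlies robust statistics: among all subpopulations of mass \(\alpha\), find the one whose covariance has the smallest spectral norm. We give a polynomial-time approximation scheme for it. The algorithm attains a factor \(1+\varepsilon\) in time \(\alpha^{-O(1/\varepsilon)}\) times a polynomial, for arbitrary data in arbitrary dimension and with no loss of mass. It extends to every tractable monotone norm of the covariance and to arbitrary linear constraints on the weights. In that generality, its exponent is optimal up to a logarithm under the exponential time hypothesis. We then design clusterings of \(n\) points, allowing the temperature to increase by a factor \(1+\varepsilon\). For fixed \(k\), we find in polynomial time a \(k\)-clustering whose split certificate is at least the optimal one at the original temperature. For arbitrary \(k\), we come within a factor \(O(\sqrt{\log n}/\varepsilon)\) of that certificate using \(O(k\log n/\varepsilon^2)\) clusters. Unless \(\mathrm P=\mathrm{NP}\), \(\Omega(k/\varepsilon)\) clusters are needed.
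\end{abstract}

\section{Introduction}
\label{sec:introduction}

A clustering is usually selected for its distortion, which is the mass-weighted sum of the traces of the cluster covariances. Whether it remains adequate as the population moves depends on a different feature of the same matrices. In deterministic annealing, a cluster is stable at temperature \(T\) when the largest eigenvalue of its covariance is below \(T/2\) \citep{rose}. Starting from this criterion, \citet{bst} computed the smallest Wasserstein shift, with displacements in a given subspace, that brings a cluster to a split or a collection of clusters to a merge. They combined these radii into a certificate, and observed that clusterings of equal distortion can have very different certificates.

This observation calls for optimizing the certificate: \emph{Given only the population, can we efficiently find the clustering that withstands the largest shift?}

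The difficulty is already present for one cluster. Suppose we want the most stable subpopulation of mass \(\alpha\). If its mean were known, this would be a semidefinite program (SDP). Approximation schemes for distortion guess the mean by averaging a few members, which locates it to an accuracy governed by the trace of the covariance. Here the accuracy must be governed by the largest eigenvalue, which can be smaller by a factor equal to the dimension.

Our algorithm does not try to enumerate means. It maintains a working distribution, extracts a center from it, and solves the convex problem at that center. When this fails, a dual solution supplies a random direction along which the working distribution differs from the unknown optimum. With constant probability, a multiplicative update along that direction reduces their relative entropy by \(\Omega(\varepsilon)\). The relative entropy is initially at most \(\log(1/\alpha)\). A run therefore succeeds with probability \(\alpha^{O(1/\varepsilon)}\), regardless of the dimension.

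We obtain four results.
\begin{enumerate}
\item \textbf{Covariance-constrained reweighting.} We give a randomized polynomial-time approximation scheme for minimizing any tractable monotone norm of the covariance over any polytope of weights. The most stable subpopulation of a given mass is a special case.

\item \textbf{Merge monitoring.} We test in polynomial time, up to factors \(1+\varepsilon\), whether any subpopulation of mass \(\alpha\) is within a given structured shift of merging. One test covers the exponentially many collections of that mass in every clustering.

\item \textbf{Robust design.} We maximize the split certificate at the price of a factor \(1+\varepsilon\) in temperature. For a fixed number of clusters there is no other loss. For an arbitrary number of clusters the other losses are logarithmic.

\item \textbf{Computational limits.} We show that additional clusters are unavoidable in general, and that the exponent of the reweighting algorithm is nearly optimal.
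\end{enumerate}

\paragraph{Related work.}
The radii and the certificate are those of \citet{bst}, whose formulas we recall in Section~\ref{sec:background}. \citet{malik} design representatives against Wasserstein shifts, with worst-case distortion as the objective. For nominal distortion and a fixed number of clusters, the sampling argument of \citet{inaba} leads to approximation schemes in any dimension \citep{kss}.

Reweighting data to obtain a small covariance is a basic step in robust mean estimation. When \(\alpha\) is close to one, constant-factor guarantees are known \citep{cdg,zjs}. Small \(\alpha\) is the list-decodable regime \citep{csv}. The closest result we know there is the multi-filter of \citet{dkk}, which branches along directions of large variance and stops when the variance is \(O(\log^2(1/\alpha))\) times that of the hidden subset. We reach a factor \(1+\varepsilon\) for every \(\alpha\). Clustering under spectral bounds on the covariances has also been studied with separation or similar structural assumptions \citep{kk,bkk,dklp}. We make no such assumptions.

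Several ingredients are borrowed. Solving an SDP at a tentative center, and using the dual solution when it fails, is the strategy of \citet{cdg}. Branching on the position of an unknown mean along a line is in the spirit of \citet{dkk}. Bounding the number of updates by a relative entropy is standard for multiplicative weights; see, e.g., \citet{hr}. We assemble clusters by the mixed packing and covering method of \citet{young}. Encoding an edge as a sum of vertex vectors follows the hardness proof for \(k\)-means of \citet{acks}.

\paragraph{Notation.}
We write \(\Delta_n\) for the probability simplex, \(\KL\) for relative entropy with natural logarithms, and \(\mathbb S^d_+\) for the positive semidefinite matrices. For \(M\in\mathbb S^d_+\), let \(\|x\|_M^2:=x^\top Mx\). The symbol \(\poly\) stands for a fixed polynomial in the input length, \(k\), and \(1/\varepsilon\). Throughout, \(0<\varepsilon\le1\).

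\section{Background and Problem Formulation}
\label{sec:background}

\paragraph{Populations and clusterings.}
The population has \(n\ge2\) members \(x_1,\ldots,x_n\in\R^d\), each of mass \(1/n\). A vector \(p\in\Delta_n\) defines a distribution on the members, with mean \(\mu(p)\) and covariance \(C(p)\). We call \(p\) an \emph{\(\alpha\)-subpopulation} if \(p(i)\le1/(\alpha n)\) for all \(i\).

As in \citet{bst}, a clustering is described by masses and conditional distributions, so the mass of a member may be divided among labels. Formally, it is a family \(\mathbf w\) of nonzero vectors \(w_j\in[0,1]^n\) with \(\sum_jw_j(i)=1\) for all \(i\). Cluster \(j\) has mass \(m_j:=\frac1n\sum_iw_j(i)\) and distribution \(p_j:=w_j/(nm_j)\). It is \emph{stable} at temperature \(T\) if \(C(p_j)\prec\frac T2I_d\).

\paragraph{Split and merge radii.}
Fix a subspace \(\U\ne\{0\}\) of allowed displacements. Let the columns of \(B\) be an orthonormal basis of \(\U\), and put \(P:=BB^\top\). By \citet[Lemma~5 and Theorem~6]{bst}, a stable distribution with covariance \(C\) has split radius
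\begin{equation}
\label{eq:split}
\rs(C;T)=\max\Bigl\{r\ge0:\ \sqrt{v^\top Cv}+r\|Pv\|\le\sqrt{T/2}\ \text{ for all unit }v\Bigr\},
\end{equation}
and for \(r=\rs(C;T)\) there is \(\tau\in(0,1]\) such that
\begin{equation}
\label{eq:lmi}
\begin{pmatrix}
\tau(\frac T2I_d-C)-r^2I_d&-\tau C^{1/2}B\\
-\tau B^\top C^{1/2}&(1-\tau)I
\end{pmatrix}\succeq0.
\end{equation}
We use \eqref{eq:split} to define \(\rs\) for all \(C\preceq\frac T2I_d\). It is nonincreasing in \(C\) and nondecreasing in \(T\). By \citet[Propositions~3 and~4]{bst}, the merge radius satisfies
\begin{equation}
\label{eq:merge}
\rmg^2(C;T)=\inf\Bigl\{\tr S:
\begin{pmatrix}C&K\\K^\top&S\end{pmatrix}\succeq0,\quad
C+KB^\top+BK^\top+BSB^\top\preceq\tfrac T2I_d\Bigr\}.
\end{equation}
When finite, it is attained by a displacement that is linear in \(x-\mu\). Both radii are homogeneous:
\begin{equation}
\label{eq:scaling}
\rho_e(\lambda C;\lambda T)=\sqrt\lambda\,\rho_e(C;T),\qquad e\in\{\mathrm s,\mathrm m\},\quad\lambda>0.
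\end{equation}

\paragraph{The Design and Monitoring Problems.}
When the monitored events are the splits of all clusters, a clustering with stable clusters has certificate
\[
R(\mathbf w;T):=\min_j\sqrt{m_j}\,\rs(C(p_j);T).
\]
Let \(R_k^\star(T)\) be its supremum over such clusterings with at most \(k\) clusters. The \emph{design problem} is to attain this value. It is feasible exactly when \(T>2V_k^\star\), where
\[
V_k^\star:=\inf\Bigl\{\max_j\lmax(C(p_j)):\ \mathbf w\text{ has at most }k\text{ clusters}\Bigr\}.
\]
The \emph{monitoring problem} is to decide whether some \(\alpha\)-subpopulation has merge radius at most \(r\). Both problems ask for weights whose covariance lies in a set of the following kind.

\begin{definition}[Admissible set]
A set \(\cC\subset\mathbb S^d_+\) is \emph{admissible} if it is compact and convex, contains a positive definite matrix, and contains \(C\) whenever \(0\preceq C\preceq C'\in\cC\). Its \emph{gauge} is \(N(C):=\min\{s\ge0:C\in s\cC\}\).
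\end{definition}

The gauges include the spectral norm, the Schatten and Ky Fan norms, and the largest diagonal entry. Although \(\cC\) is convex, the constraint \(C(p)\in\cC\) is not convex in \(p\): point masses satisfy it, while their mixtures need not.

We assume that admissible sets are given by polynomial-time separation oracles, such as those provided by an SDP, with inner and outer radii of polynomial bit length. Polytopes are given by rational inequalities, possibly with auxiliary variables. The convex programs below can then be solved to exponential precision in polynomial time \citep{gls}. As is customary, we treat their solutions and the sampling of Gaussians as exact.

\section{Main Results: Covariance-Constrained Reweighting and Robust Design}
\label{sec:results}

Our main theorem treats \(k\) distributions at once, which may be coupled by linear constraints. Appendix~\ref{app:proofs} contains the proofs for this section.

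\begin{theorem}
\label{thm:main}
Let \(\cP\subseteq(\Delta_n)^k\) be a polytope, let \(\cC_1,\ldots,\cC_k\) be admissible, and let \(H\ge0\). Suppose that some \(p^\star\in\cP\) satisfies
\begin{equation}
\label{eq:promise}
C(p_j^\star)\in\cC_j\ \text{ for all }j,
\qquad
\sum_{j=1}^k\KL\bigl(p_j^\star\,\|\,\mathrm{uniform}\bigr)\le H.
\end{equation}
A randomized algorithm with running time \((2k)^{O(H/\varepsilon)}\poly\) finds, with probability at least \(0.99\), a point \(p\in\cP\) such that
\[
C(p_j)\in(1+\varepsilon)\,\cC_j\ \text{ for all }j.
\]
Any point it returns has this property, even if \eqref{eq:promise} fails.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

The choice \(H=k\log n\) is always valid, and repetition makes the failure probability exponentially small. For a single \(\alpha\)-subpopulation we may take \(H=\log(1/\alpha)\).

\begin{corollary}
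\label{cor:ptas}
Let \(N\) be the gauge of an admissible set, for example \(N=\lmax\), and let \(1/n\le\alpha\le1\). In time \(\alpha^{-O(1/\varepsilon)}\poly\), one can find with probability at least \(0.99\) an \(\alpha\)-subpopulation whose value \(N(C(p))\) is at most \(1+\varepsilon\) times the minimum.
\end{corollary}
\begin{proof}
See Appendix~\ref{app:single}.
\end{proof}

For the spectral norm, the weights can be rounded to an ordinary subset, losing factors \(1\pm O(\varepsilon)\) in size and variance, once \(\alpha n\) exceeds a constant times \(\varepsilon^{-3}d\log(2d)\). The same appendix gives this rounding.

\paragraph{The Monitoring Problem.}
The covariances with merge radius at most \(r\) form an admissible set. This gives the following test.

\begin{proposition}
\label{prop:merge}
Given \(\alpha\), \(r\), \(T\), and \(\U\), a randomized algorithm with running time \(\alpha^{-O(1/\varepsilon)}\poly\) does one of the following.
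\begin{enumerate}
\item[(a)] It returns an \(\alpha\)-subpopulation \(p\) with \(\rmg(C(p);(1+\varepsilon)T)\le\sqrt{1+\varepsilon}\;r\).
\item[(b)] It reports that \(\rmg(C(p);T)>r\) for every \(\alpha\)-subpopulation \(p\).
\end{enumerate}
The probability of a false report is at most \(0.01\).
\end{proposition}
\begin{proof}
See Appendix~\ref{app:single}.
\end{proof}

The pooled distribution of a collection of mass at least \(\alpha\) is an \(\alpha\)-subpopulation. Outcome (b) therefore bounds the merge radii of all such collections without solving an SDP for each.

\paragraph{The Design Problem.}
The split radius depends on the whole covariance matrix. The next lemma shows that, for design purposes, it suffices to consider a small family of upper bounds.

\begin{lemma}
\label{lem:envelope}
Let \(0\preceq C\prec\frac T2I_d\) and \(0<\eta<1\). There are \(a,b\in\eta\sqrt{T/2}\cdot\{1,\ldots,\lceil1/\eta\rceil\}\) such that \(D:=a^2P+b^2(I_d-P)\) satisfies
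\[
C\preceq D,\qquad\rs\bigl(D;(1+\eta)^2T\bigr)\ge\rs(C;T).
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:envelope}.
\end{proof}

\begin{theorem}
\label{thm:design}
Let \(T>2V_k^\star\). With probability at least \(0.99\), one can find a clustering \(\mathbf w\) whose clusters are all stable at temperature \((1+\varepsilon)T\), with either of the following guarantees.
\begin{enumerate}
\item[(a)] The running time is \(n^{O(k\log(2k)/\varepsilon)}\poly\), there are at most \(k\) clusters, and
\[
R(\mathbf w;(1+\varepsilon)T)\ge R_k^\star(T).
\]
\item[(b)] The running time is \(n^{O(1/\varepsilon)}\poly\), there are \(O(k\varepsilon^{-2}\log n)\) clusters, and
\[
R(\mathbf w;(1+\varepsilon)T)\ge\frac{\varepsilon}{30\sqrt{\log n}}\,R_k^\star(T).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:design}.
\end{proof}

Both algorithms assign the entire population. Running them over a geometric grid of temperatures gives \(\max_j\lmax(C(p_j))\le(1+O(\varepsilon))V_k^\star\), with the stated numbers of clusters. Our last result shows that the running time of (b) cannot be combined with the cluster count of (a). It also shows that the exponent in Theorem~\ref{thm:main} is nearly optimal.

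\begin{theorem}
\label{thm:hard}
\leavevmode
\begin{enumerate}
\item[(a)] Let \(k\) be part of the input. For every \(\delta\in(0,1)\), it is NP-hard to find at most \(k\) clusters with \(\max_j\lmax(C(p_j))\le(2-\delta)V_k^\star\). For every integer \(t\ge3\), it is NP-hard to find at most \((t-2)k\) clusters with \(\max_j\lmax(C(p_j))\le(1+\frac1{2t})V_k^\star\).
\item[(b)] Under the exponential time hypothesis, the task of Theorem~\ref{thm:main} with \(k=1\) and \(H=\log n\) cannot be solved in time \(f(\varepsilon)\,n^{o(\varepsilon^{-1}/\log\varepsilon^{-1})}\poly\) for any computable \(f\).
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:hard}.
\end{proof}

These bounds apply to randomized algorithms under the randomized forms of the hypotheses.

\section{An Illustrative Example}
\label{sec:example}

Let \(u_1,\ldots,u_k\in\R\) have mean zero and variance one. Consider the \(k^2\) members
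\[
x_{ij}:=\bigl(\sqrt{k-1}\,u_i,\ \sqrt k\,e_j\bigr)\in\R^{1+k}.
\]
Grouping them by \(j\) gives clusters whose covariance has the single nonzero eigenvalue \(k-1\). Grouping them by \(i\) gives clusters whose covariance has \(k-1\) nonzero eigenvalues, all equal to one. The two clusterings have the same masses and the same distortion. The first is stable only for \(T>2(k-1)\), while the second is stable for all \(T>2\). Distortion can therefore miss an arbitrarily large difference in stability.

The example also shows why sampling a center is not enough. The average of any \(s\) members of a cluster of the second kind has squared distance at least \(k/s-1\) from the cluster mean. The second moment about that average is of constant spectral norm only when \(s=\Omega(k)\), and enumerating such samples takes time exponential in \(k\). Corollary~\ref{cor:ptas} finds a \(1/k\)-subpopulation with \(\lmax\le1+\varepsilon\) in time \(k^{O(1/\varepsilon)}\poly\).

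\section{Conclusion and discussion}

Covariance constraints on an unknown subpopulation are nonconvex, but they can be met within any fixed accuracy in polynomial time. This makes the split certificate an objective that can be optimized, and it lets one test all sufficiently heavy merges at once.

The algorithms are theoretical: the constants in the exponents are large, and we report no numerical experiments. The design theorem optimizes robustness to splits and does not also keep the clusters far from merging. For general \(k\), the necessary increase in the number of clusters lies between \(\Omega(1/\varepsilon)\) and \(O(\varepsilon^{-2}\log n)\), and we do not know whether it must depend on \(n\). The lower bound on the exponent uses a polytope and a gauge built for the purpose, so the spectral norm might admit a faster scheme.

\clearpage
\appendix

\section{Proofs}
\label{app:proofs}

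\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

\paragraph{Preliminaries.}
For an admissible set \(\cC\), let
\[
\cM:=\{M\succeq0:\ \tr(MD)\le1\text{ for all }D\in\cC\}.
\]
This set is compact and convex, and
\begin{equation}
\label{eq:gauge}
N(C)=\max_{M\in\cM}\tr(MC)\qquad\text{for }C\succeq0.
\end{equation}
The inequality \(\ge\) is immediate. Conversely, suppose \(0<s<N(C)\). Then \(C\) lies outside the closed convex set \(s\cC-\mathbb S^d_+\). A separating functional is given by a positive semidefinite matrix, and after scaling it yields \(M\in\cM\) with \(\tr(MC)>s\).

We fix the parameters
\[
\kappa:=1280,\qquad\gamma:=\frac{\sqrt\varepsilon}6,\qquad h:=\Bigl(\frac{20\kappa}\gamma\Bigr)^2=O(1/\varepsilon).
\]
To \emph{tilt} \(\pi\in\Delta_n\) by \(g\in[-1,1]^n\) is to replace it with \(\pi'\propto\pi e^g\). Since \(e^g\le1+g+g^2\), every \(p^\star\in\Delta_n\) satisfies
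\begin{equation}
\label{eq:tilt}
\KL(p^\star\|\pi)-\KL(p^\star\|\pi')
=\E_{p^\star}g-\log\E_\pi e^g
\ge\E_{p^\star}g-\E_\pi g-\E_\pi g^2.
\end{equation}
We call the tilt \emph{successful} if the left-hand side is at least \(5/h\).

The next three lemmas concern one admissible set \(\cC\), a known distribution \(\pi\) of full support, and an unknown \(p^\star\) with \(C^\star:=C(p^\star)\in\cC\). Define the \emph{truncated spread}
\[
\mathsf S(\pi):=\max_{M\in\cM}\ \sum_{i,l}\pi(i)\pi(l)\min\bigl\{\|x_i-x_l\|_M^2,\ h\bigr\}.
\]
The objective is concave in \(M\), so this is a convex program.

\begin{lemma}[Large spread]
\label{lem:large}
If \(\mathsf S(\pi)>\kappa\), one can sample in expected polynomial time a tilt that is successful with probability at least \(1/6\).
\end{lemma}

\begin{proof}
Let \(M\) attain \(\mathsf S(\pi)\), and put
\[
F(v):=\sum_{i,l}\pi(i)\pi(l)\min\bigl\{(v^\top(x_i-x_l))^2,\ h\bigr\}\in[0,h].
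\]
A standard normal \(Z\) satisfies \(\E\min\{Z^2,1\}>1/2\), and \(\min\{Z^2s,h\}\ge\min\{Z^2,1\}\min\{s,h\}\) for \(s\ge0\). Hence, for \(v\sim\mathcal N(0,M)\),
\[
\E F(v)>\kappa/2,\qquad\E\,v^\top C^\star v=\tr(MC^\star)\le1.
\]
Draw \(v\) from the law \(Q\) that has density \(F/\E F\) with respect to \(\mathcal N(0,M)\). Rejection sampling does this with at most \(2h/\kappa\) expected draws. We have
\[
Q\bigl(F(v)<\kappa/8\bigr)\le\frac{\kappa/8}{\E F}\le\frac14,
\qquad
Q\bigl(F(v)<\tfrac\kappa8v^\top C^\star v\bigr)\le\frac{(\kappa/8)\tr(MC^\star)}{\E F}\le\frac14.
\]
With probability at least \(1/2\), neither event occurs; assume this from now on. Set \(u:=\lambda v\), where \(\lambda^2:=\kappa/(8F(v))\le1\). Then
\[
F(u)\ge\lambda^2F(v)=160,\qquad u^\top C^\star u\le1.
\]

Let \(t_i:=u^\top x_i\), and let \(a\) be a median of \(t\) under \(\pi\). Consider three functions with values in \([0,1]\):
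\[
f_0:=\frac{\min\{(t-a)^2,h\}}h,\qquad f_-:=\mathbf 1\{t\le a\},\qquad f_+:=\mathbf 1\{t\ge a\}.
\]
Since \(\min\{(t_i-t_l)^2,h\}\le2h(f_0(i)+f_0(l))\), we have \(\E_\pi f_0\ge F(u)/(4h)\ge40/h\). Also \(\E_\pi f_\pm\ge1/2\ge40/h\).

The variance of \(t\) under \(p^\star\) is at most one. If \(|\E_{p^\star}t-a|\le3\), then \(\E_{p^\star}f_0\le10/h\). Otherwise, Chebyshev's inequality gives \(\E_{p^\star}f_-\le1/9\) or \(\E_{p^\star}f_+\le1/9\). In every case, one of the three functions satisfies \(\E_{p^\star}f\le\frac14\E_\pi f\).

Choose \(f\) uniformly among the three, and tilt by \(g:=-f/2\). For the correct choice, \eqref{eq:tilt} and \(f^2\le f\) show that the relative entropy decreases by at least
\[
-\tfrac18\E_\pi f+\tfrac12\E_\pi f-\tfrac14\E_\pi f=\tfrac18\E_\pi f\ge5/h.\qedhere
\]
\end{proof}

\begin{lemma}[Small spread]
\label{lem:small}
If \(\mathsf S(\pi)\le\kappa\), one can compute a set \(G\) of members with \(\pi(G^c)\le4\kappa/h\) such that the conditional mean \(c:=\E_\pi[x\mid G]\) satisfies
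\[
N(A)\le4\kappa,\qquad\text{where }A:=\sum_{i\in G}\pi(i)(x_i-c)(x_i-c)^\top.
\]
\end{lemma}

\begin{proof}
Write \(\min\{s,h\}=\min_{z\in[0,1]}(zs+(1-z)h)\). By the minimax theorem and \eqref{eq:gauge},
\[
\mathsf S(\pi)=\min_{z\in[0,1]^{n\times n}}\Bigl\{N(W_z)+h\sum_{i,l}\pi(i)\pi(l)(1-z_{il})\Bigr\},
\]
where \(W_z:=\sum_{i,l}\pi(i)\pi(l)z_{il}(x_i-x_l)(x_i-x_l)^\top\). Take a minimizer \(z\). Each of the two terms is at most \(\kappa\). Let
\[
G:=\Bigl\{i:\ \sum_l\pi(l)z_{il}\ge3/4\Bigr\}.
\]
Markov's inequality gives \(\pi(G^c)\le4\kappa/h<1\).

Fix \(v\in\R^d\), and put \(t_i:=v^\top x_i\) and \(e_i:=\sum_l\pi(l)z_{il}(t_i-t_l)^2\). For \(i,i'\in G\), the weights \(\pi(l)\min\{z_{il},z_{i'l}\}\) sum to at least \(1/2\). Summing the inequality \((t_i-t_{i'})^2\le2(t_i-t_l)^2+2(t_{i'}-t_l)^2\) against them gives
\[
\tfrac12(t_i-t_{i'})^2\le2(e_i+e_{i'}).
\]
Average over independent \(i,i'\sim\pi(\cdot\mid G)\) and multiply by \(\pi(G)\). The result is
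\[
v^\top Av\le4\sum_{i\in G}\pi(i)e_i\le4v^\top W_zv.
\]
Thus \(A\preceq4W_z\), and \(N(A)\le4\kappa\).
\end{proof}

\begin{lemma}[Misplaced center]
\label{lem:center}
In the setting of Lemma~\ref{lem:small}, suppose we are given \(M\in\cM\) with \(\|\mu(p^\star)-c\|_M^2\ge\varepsilon\). Then one can sample a tilt that is successful with probability at least \(1/10\).
\end{lemma}

\begin{proof}
Draw \(v\sim\mathcal N(0,M)\) and set \(u:=v/6\). The variable \(v^\top(\mu(p^\star)-c)\) is a centered Gaussian of variance at least \(\varepsilon\). It therefore exceeds \(\sqrt\varepsilon\) with probability at least \(0.158\). The nonnegative variable \(v^\top(C^\star+A/(4\kappa))v\) has mean at most \(2\), so it exceeds \(36\) with probability at most \(1/18\). Hence, with probability at least \(1/10\),
\begin{equation}
\label{eq:good}
u^\top(\mu(p^\star)-c)\ge\gamma,\qquad u^\top C^\star u\le1,\qquad u^\top Au\le4\kappa.
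\end{equation}
Assume \eqref{eq:good}. Let \(\psi\) be the projection of \(\R\) onto \([-\sqrt h,\sqrt h]\). It is nondecreasing and satisfies \(|\psi(s)-s|\le s^2/\sqrt h\). Put \(t_i:=u^\top(x_i-c)\).

We have \(\sum_{i\in G}\pi(i)t_i=0\) and \(\sum_{i\in G}\pi(i)t_i^2\le4\kappa\). Treating \(G\) and \(G^c\) separately gives
\[
|\E_\pi\psi(t)|\le\frac{4\kappa}{\sqrt h}+\frac{4\kappa}h\sqrt h=\frac{8\kappa}{\sqrt h},
\qquad
\E_\pi\psi(t)^2\le8\kappa.
\]
Under \(p^\star\), we have \(t\ge\xi+\gamma\), where \(\xi:=u^\top(x-\mu(p^\star))\) is centered and has variance at most one. Therefore
\[
\E_{p^\star}\psi(t)\ge\E_{p^\star}\psi(\xi+\gamma)\ge\gamma-\frac2{\sqrt h},
\qquad
\E_{p^\star}\psi(t)-\E_\pi\psi(t)\ge\gamma-\frac{10\kappa}{\sqrt h}=\frac\gamma2.
\]
Tilt by \(g:=\theta\psi(t)\) with \(\theta:=\gamma/(32\kappa)\), so that \(|g|\le5/8\). By \eqref{eq:tilt}, the relative entropy decreases by at least
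\[
\frac{\theta\gamma}2-8\kappa\theta^2=\frac{\gamma^2}{128\kappa}=\frac{25\kappa}{8h}\ge\frac5h.\qedhere
\]
\end{proof}

\paragraph{The algorithm.}
A \emph{trial} starts with uniform distributions \(\pi_1,\ldots,\pi_k\). These working distributions are not required to lie in \(\cP\). The trial performs at most \(J+1\) rounds, where \(J:=\lfloor hH/5\rfloor\). We write \(N_j\), \(\cM_j\), and \(\mathsf S_j\) for the objects associated with \(\cC_j\). One round proceeds as follows.
\begin{enumerate}
\item If \(\mathsf S_j(\pi_j)>\kappa\) for some \(j\), tilt one such \(\pi_j\) as in Lemma~\ref{lem:large} and end the round.
\item Otherwise, compute centers \(c_1,\ldots,c_k\) by Lemma~\ref{lem:small}, and solve the convex program
\begin{equation}
\label{eq:convex}
\min_{p\in\cP}\ \max_j\ N_j\Bigl(\sum_ip_j(i)(x_i-c_j)(x_i-c_j)^\top\Bigr).
\end{equation}
If its value is at most \(1+\varepsilon\), return a minimizer and halt.
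\item Otherwise, \eqref{eq:gauge} and the minimax theorem give \(\beta\in\Delta_k\) and \(M_j\in\cM_j\) with
\begin{equation}
\label{eq:dual}
\sum_j\beta_j\,\E_{p_j}\|x-c_j\|_{M_j}^2>1+\varepsilon\qquad\text{for all }p\in\cP.
\end{equation}
Choose \(j\) uniformly at random, and tilt \(\pi_j\) as in Lemma~\ref{lem:center} using \(M_j\).
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The second moment about any point dominates the covariance. A point returned in Step~2 therefore satisfies \(C(p_j)\in(1+\varepsilon)\cC_j\) for all \(j\).

Now fix \(p^\star\) as in \eqref{eq:promise}, and let \(\Psi:=\sum_j\KL(p_j^\star\|\pi_j)\ge0\). Initially \(\Psi\le H\). In Step~3,
\[
\E_{p_j^\star}\|x-c_j\|_{M_j}^2=\tr\bigl(M_jC(p_j^\star)\bigr)+\|\mu(p_j^\star)-c_j\|_{M_j}^2
\le1+\|\mu(p_j^\star)-c_j\|_{M_j}^2.
\]
By \eqref{eq:dual}, some \(j\) has \(\|\mu(p_j^\star)-c_j\|_{M_j}^2>\varepsilon\), and that index is chosen with probability \(1/k\). Thus, conditionally on the past, every round that does not halt decreases \(\Psi\) by at least \(5/h\) with probability at least \(1/(10k)\).

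With probability at least \((10k)^{-J}\), each of the first \(J\) rounds either makes this decrease or the trial has halted. If it has not halted by then, \(\Psi<5/h\). A further decrease of that size is impossible, so round \(J+1\) must halt. Running \(5(10k)^J\) independent trials therefore fails with probability at most \(e^{-5}<0.007\).

Since \(J=O(H/\varepsilon)\), the expected total time is \((2k)^{O(H/\varepsilon)}\poly\). Stopping after \(1000\) times this bound adds at most \(0.001\) to the failure probability.
\end{proof}

\subsection{Proofs of Corollary~\ref{cor:ptas} and Proposition~\ref{prop:merge}}
\label{app:single}

In both proofs, \(k=1\), \(\cP\) is the set of \(\alpha\)-subpopulations, and \(H=\log(1/\alpha)\).

\begin{proof}[Proof of Corollary~\ref{cor:ptas}]
The minimum is zero exactly when one location carries mass at least \(\alpha\), which can be checked directly. Otherwise it lies between \(2^{-\poly}\) and \(2^{\poly}\). Apply Theorem~\ref{thm:main} with accuracy \(\varepsilon/3\) to \(s\cC\), for every \(s\) on a geometric grid of ratio \(1+\varepsilon/3\) covering this range. The best output is within a factor \((1+\varepsilon/3)^2\le1+\varepsilon\) of the minimum.
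\end{proof}

\paragraph{Rounding to a subset.}
Let \(\varepsilon\le1/4\), and let \(p\) be an \(\alpha\)-subpopulation with mean \(\mu\) and \(C(p)\preceq\sigma^2I_d\). The members with \(\|x_i-\mu\|^2>d\sigma^2/\varepsilon\) have total \(p\)-weight at most \(\varepsilon\). Discard them, and keep each other member independently with probability \(\alpha np(i)\). The sum of \((x_i-\mu)(x_i-\mu)^\top\) over the kept members has expectation at most \(\alpha n\sigma^2I_d\). By the matrix Chernoff bound \citep{tropp}, its norm exceeds \((1+\varepsilon)\alpha n\sigma^2\) with probability at most \(d\exp(-\varepsilon^3\alpha n/(3d))\). By the scalar Chernoff bound, fewer than \((1-2\varepsilon)\alpha n\) members are kept with probability at most \(\exp(-\varepsilon^2\alpha n/2)\). Outside these events, the subset has covariance at most \(\frac{1+\varepsilon}{1-2\varepsilon}\sigma^2I_d\).

\begin{proof}[Proof of Proposition~\ref{prop:merge}]
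We check that \(\cC:=\{C\succeq0:\rmg(C;T)\le r\}\) is admissible. It contains \(\frac T2I_d\). A shift of size \(r\) changes each directional standard deviation by at most \(r\), so every \(C\in\cC\) satisfies \(C\preceq(\sqrt{T/2}+r)^2I_d\). The constraints in \eqref{eq:merge} are jointly linear in \((C,K,S)\), and bounds on \(C\) and \(\tr S\) also bound \(K\). Thus \(\cC\) is the projection of a compact spectrahedron.

If \(C'\in\cC\), an optimal displacement has the form \(BG(x-\mu)\) for a matrix \(G\) with
\[
\tr(GC'G^\top)\le r^2,\qquad(I_d+BG)C'(I_d+BG)^\top\preceq\tfrac T2I_d.
\]
Both inequalities remain true for any \(0\preceq C\preceq C'\), so \(C\in\cC\).

Apply Theorem~\ref{thm:main}. By \eqref{eq:scaling}, any output satisfies (a). If there is no output, report (b).
\end{proof}

\subsection{Proof of Lemma~\ref{lem:envelope}}
\label{app:envelope}

\begin{proof}
Let \(r:=\rs(C;T)\), take \(\tau\) from \eqref{eq:lmi}, and put \(\beta:=T/2-r^2/\tau\). Evaluating \eqref{eq:lmi} on a vector \((u,z)\) gives
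\[
\|C^{1/2}u+Bz\|^2\le\beta\|u\|^2+\|z\|^2/\tau.
\]
In particular \(\beta\ge0\). If \(\beta>0\), the matrix \([\,\beta^{-1/2}C^{1/2}\ \ \tau^{1/2}B\,]\) is a contraction, so \(C/\beta+\tau P\preceq I_d\). If \(\beta=0\), then \(C=0\). In both cases,
\[
C\preceq D_0:=\beta(1-\tau)P+\beta(I_d-P).
\]
For a unit vector \(v\) with \(s:=\|Pv\|\), Cauchy--Schwarz gives
\[
\sqrt{v^\top D_0v}+rs=\sqrt\beta\sqrt{1-\tau s^2}+\frac r{\sqrt\tau}\sqrt{\tau s^2}\le\sqrt{\beta+r^2/\tau}=\sqrt{T/2}.
\]
Round \(\sqrt{\beta(1-\tau)}\) and \(\sqrt\beta\) up to grid values \(a\) and \(b\). Then \(D\succeq D_0\). The triangle inequality in \(\R^2\) gives \(\sqrt{v^\top Dv}\le\sqrt{v^\top D_0v}+\eta\sqrt{T/2}\). The claim follows from \eqref{eq:split}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:design}}
\label{app:design}

Set
\[
\eta:=\frac\varepsilon{20},\qquad\lambda:=\frac{(1+\eta)(1+4\eta)}{1-2\eta}.
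\]
Then \(\lambda(1+\eta)^2\le e^{10\eta}<1+\varepsilon\). All calls to Theorem~\ref{thm:main} use accuracy \(\eta\), and are repeated enough that they all succeed with probability at least \(0.99\).

\paragraph{Types.}
A \emph{type} is a pair \((\alpha,D)\), where \(\alpha\in[\eta/(4nk),1]\) is an integer power of \(1+\eta\) and \(D\) is one of the matrices in Lemma~\ref{lem:envelope}. There are \(O(\eta^{-3}\log(nk/\eta))\) types. Each has \(0\prec D\preceq(1+\eta)^2\frac T2I_d\), so \(\cC_D:=\{C:0\preceq C\preceq D\}\) is admissible. Define
\[
\operatorname{score}(\alpha,D):=\sqrt{(1+\eta)\alpha}\;\rs\bigl(D;(1+\eta)^2T\bigr).
\]
We use two facts.
\begin{enumerate}
\item[(T1)] Consider a cluster that is stable at \(T\), with covariance \(C\) and mass \(m\ge\eta/(2nk)\). By Lemma~\ref{lem:envelope}, it has a type with \(\alpha\le m\le(1+\eta)\alpha\), \(C\preceq D\), and score at least \(\sqrt m\,\rs(C;T)\).
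\item[(T2)] A cluster with covariance \(C'\preceq\lambda D\) and mass \(m'\ge\theta\alpha\) is stable at \((1+\varepsilon)T\). By monotonicity and \eqref{eq:scaling}, it satisfies \(\sqrt{m'}\,\rs(C';(1+\varepsilon)T)\ge\sqrt\theta\operatorname{score}(\alpha,D)\).
\end{enumerate}

\paragraph{Normalization.}
Let \(w_j\) be nonzero nonnegative vectors whose sums \(L_i:=\sum_jw_j(i)\) lie in \([L_-,L_+]\), with \(L_->0\). Define \(m_j\) and \(p_j\) as for a clustering. Then \(w_j'(i):=w_j(i)/L_i\) is a clustering, and
\begin{equation}
\label{eq:normalize}
m_j'\ge m_j/L_+,\qquad C(p_j')\preceq(L_+/L_-)\,C(p_j).
\end{equation}
For the second bound, note that \(p_j'\le(L_+/L_-)p_j\) entrywise, and take second moments about \(\mu(p_j)\).

In what follows, \(\mathbf w^\star\) is any clustering with at most \(k\) clusters, all stable at \(T\). Neither algorithm depends on \(\mathbf w^\star\), so it suffices to compare the output with \(R(\mathbf w^\star;T)\).

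\begin{proof}[Proof of (a)]
Enumerate all lists of at most \(k\) types \((\alpha_j,D_j)\). For each list, apply Theorem~\ref{thm:main} with \(H=k\log n\), the sets \(\cC_{D_j}\), and the polytope
\[
\cP:=\Bigl\{p:\ 1-2\eta\le n\sum_j\alpha_jp_j(i)\le1\ \text{ for all }i\Bigr\}.
\]
For each output, normalize the vectors \(w_j:=n\alpha_jp_j\). Return the clustering whose list has the largest minimum score. The running time is as stated.

The clusters of \(\mathbf w^\star\) with mass below \(\eta/(2nk)\) together hold at most a fraction \(\eta/2\) of any member, because \(w_j^\star(i)\le nm_j^\star\). Give the other clusters their types from (T1). Their distributions lie in \(\cP\), since \((1-\eta/2)/(1+\eta)\ge1-2\eta\). The call for this list therefore produces an output, and all its scores are at least \(R(\mathbf w^\star;T)\).

By \eqref{eq:normalize}, the returned clusters have masses at least \(\alpha_j\) and covariances at most \(\frac{1+\eta}{1-2\eta}D_j\preceq\lambda D_j\). Now apply (T2) with \(\theta=1\).
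\end{proof}

\begin{proof}[Proof of (b)]
For each score taken as a threshold, we run the following procedure using only the types whose score is at least that threshold. We return the result for the largest threshold at which the procedure finishes. We show that it finishes when the allowed types are those of score at least \(R(\mathbf w^\star;T)\).

Put \(\Lambda:=\eta^{-2}\log n\). The procedure selects vectors \(w_1,w_2,\ldots\in[0,1]^n\), one per round. Let \(L_i\) be the sum of the \(i\)th entries selected so far, and define \(y^\pm\in\Delta_n\) by \(y^\pm(i)\propto e^{\pm\eta L_i}\). The next vector \(w\) must have mass at least \(\alpha\) and covariance at most \((1+\eta)D\) for some allowed type, and it must satisfy
\begin{equation}
\label{eq:oracle}
(1+\eta)\langle y^-,w\rangle-\langle y^+,w\rangle\ge\eta/k.
\end{equation}
Let \(Y\) be the sum of the values \(\langle y^-,w\rangle\) over the completed rounds. The procedure finishes as soon as \(Y\ge\Lambda\).

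\emph{Finding the next vector.} Summed over the clusters of \(\mathbf w^\star\), the left-hand side of \eqref{eq:oracle} equals \(\eta\). Some \(w_j^\star\) therefore satisfies \eqref{eq:oracle}. It has an entry of size at least \(\eta/(2k)\), so its mass is at least \(\eta/(2nk)\). By (T1), it has an allowed type.

For each allowed type \((\alpha,D)\), apply Theorem~\ref{thm:main} to a single distribution, with \(H=\log n\), the set \(\cC_D\), and the polytope of those \(p\in\Delta_n\) for which some \(s\) satisfies
\[
1\le s\le1/\alpha,\qquad np(i)\le s\ \text{ for all }i,\qquad n\bigl\langle(1+\eta)y^--y^+,\,p\bigr\rangle\ge s\eta/k.
\]
For the type of \(w_j^\star\), the pair \((p_j^\star,1/m_j^\star)\) is feasible, so that call returns a point \(p\). Then \(w:=np/s\) has mass \(1/s\ge\alpha\) and meets all requirements.

\emph{Coverage.} For \(z\in[0,1]\), we have \(e^{-\eta z}\le1-\eta(1-\eta)z\) and \(e^{\eta z}\le1+\eta(1+\eta)z\). A round therefore multiplies \(\sum_ie^{-\eta L_i}\) by at most \(e^{-\eta(1-\eta)\langle y^-,w\rangle}\), and multiplies \(\sum_ie^{\eta L_i}\) by at most \(e^{\eta(1+\eta)\langle y^+,w\rangle}\). Both sums start at \(n\). Using \eqref{eq:oracle}, after \(\ell\) rounds we obtain
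\begin{equation}
\label{eq:coverage}
(1-\eta)Y-\eta\Lambda\ \le\ L_i\ \le\ (1+\eta)^2Y-\frac{\ell\eta}k+\eta\Lambda\qquad\text{for all }i.
\end{equation}
Comparing the two sides gives \(\ell\le k(4Y+2\Lambda)\). Since \(Y\le\Lambda+1\) throughout, the procedure finishes within \(k(6\Lambda+4)\) rounds. This proves the bounds on the running time and the number of clusters.

At the end \(Y\ge\Lambda\), so \eqref{eq:coverage} gives
\[
(1-2\eta)Y\le L_i\le(1+4\eta)Y\le2\Lambda.
\]
Normalize the selected vectors. By \eqref{eq:normalize}, a cluster of type \((\alpha,D)\) has covariance at most \(\lambda D\) and mass at least \(\alpha/(2\Lambda)\). By (T2), the certificate at \((1+\varepsilon)T\) is at least
\[
\frac{R(\mathbf w^\star;T)}{\sqrt{2\Lambda}}\ge\frac{\varepsilon}{30\sqrt{\log n}}\,R(\mathbf w^\star;T).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:hard}}
\label{app:hard}

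\begin{proof}[Proof of (a)]
Minimum vertex cover is NP-hard on graphs. On \(t\)-uniform hypergraphs with \(t\ge3\), it is NP-hard to approximate within any constant factor below \(t-1\) \citep{dgkr}. Fix \(t\ge2\), \(\delta\in(0,1)\), and a \(t\)-uniform hypergraph \((V,E)\).

\emph{Construction.} Choose a power of two \(d\), polynomial in the size of the hypergraph, such that
\[
d\ge|V|,\qquad\sqrt d\ge\frac{8t^2}\delta,\qquad\frac{8t^2|E|}{\delta d}\le(2|V|)^{-t}.
\]
Identify \(V\) with a subset of the field \(\mathbb F_d\), and index the coordinates of \(\R^d\) by \(z\in\mathbb F_d\). For \(v\in V\), define the cloud
\[
\mathcal G_v:=\Bigl\{\pm\bigl((-1)^{\operatorname{Tr}(vz^3+uz)}\bigr)_{z\in\mathbb F_d}:\ u\in\mathbb F_d\Bigr\},
\]
where \(\operatorname{Tr}\) is the trace to \(\mathbb F_2\). It consists of an orthogonal basis of vectors of length \(\sqrt d\), together with their negatives. Its uniform distribution thus has mean zero and covariance \(I_d\). A cubic character sum over \(\mathbb F_d\) has modulus at most \(2\sqrt d\) \citep{cu}. Vectors from different clouds therefore have inner product at most \(2\sqrt d\) in absolute value.

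The population has one member \(\sum_{v\in e}g_v\) for every \(e\in E\) and every choice of summands \(g_v\in\mathcal G_v\). Its size is \(|E|(2d)^t\).

\emph{From a cover to a clustering.} Suppose there is a cover of size \(\nu\). Choose a covering vertex \(v(e)\) for each edge \(e\), and label each member of \(e\) by its summand from \(\mathcal G_{v(e)}\). The cluster with label \(g\) is a mixture of distributions that all have mean \(g\) and covariance \((t-1)I_d\). Hence
\begin{equation}
\label{eq:complete}
V_{2d\nu}^\star\le t-1.
\end{equation}

\emph{From a clustering to a cover.} Suppose we have \(k'\) clusters, each with covariance at most \((t-\delta)I_d\). Fix one of them, and let \(f_g\) be the probability that \(g\) is a summand of a member drawn from it. Then \(\sum_gf_g=t\). For independent members \(x,x'\) of the cluster,
\[
(t-\delta)d\ge\E\|x\|^2-\E\,x^\top x'\ge d\Bigl(t-\sum_gf_g^2\Bigr)-4t^2\sqrt d.
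\]
Thus \(\sum_gf_g^2\ge\delta/2\), and the most frequent summand \(g\) has \(f_g\ge\delta/(2t)\).

The projection \(g^\top x/\sqrt d\) is at least \(\sqrt d-2t\) when \(g\) is a summand of \(x\), and at most \(2t\) otherwise. Its variance is therefore at least \(f_g(1-f_g)d/4\). This variance is at most \(t\), so
\[
1-f_g\le\frac{8t^2}{\delta d}.
\]
Mark the most frequent summand of each cluster, and let \(\theta_v\) be the marked fraction of \(\mathcal G_v\). Then \(\sum_v\theta_v\le k'/(2d)\). The members with no marked summand have total mass at most \(8t^2/(\delta d)\). Consequently, every edge \(e\) satisfies
\[
\prod_{v\in e}(1-\theta_v)\le\frac{8t^2|E|}{\delta d}\le(2|V|)^{-t}.
\]
The vertices with \(\theta_v\ge1-1/(2|V|)\) therefore form a cover, of size at most \(k'/(2d)+1/2\).

\emph{Conclusion.} Run a clustering algorithm with \(k=2d\nu\) for each \(\nu\le|V|\), and consider the run in which \(\nu\) is the minimum cover size. For \(t=2\), the first guarantee in the theorem and \eqref{eq:complete} yield a minimum cover. For \(t\ge3\), take \(\delta=1/2\) and note that \((1+\frac1{2t})(t-1)\le t-\frac12\). The second guarantee then yields a cover of size at most \((t-2)\nu\). Both tasks are NP-hard.
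\end{proof}

\begin{proof}[Proof of (b)]
Consider binary constraint satisfaction with \(m\) constraints over an alphabet \(\Sigma\), where each variable occurs in exactly three constraints. Under the exponential time hypothesis, this problem has no algorithm with running time \(f(m)|\Sigma|^{o(m/\log m)}\). This follows from the treewidth lower bound of \citet{marx}, applied to cubic expanders.

Introduce a coordinate \((v,a)\) for each variable \(v\) and symbol \(a\). For each constraint on \((v,v')\) and each pair \((a,a')\) that it allows, create the member \(e_{v,a}+e_{v',a'}\). Thus \(n\le m|\Sigma|^2\). Let \(\cP\) require the members of each constraint to have total weight \(1/m\). Let
\[
\cC:=\Bigl\{C\succeq0:\ \tr C_v\le\frac3m\Bigl(1-\frac3m\Bigr)\ \text{ for all }v\Bigr\},
\]
where \(C_v\) is the diagonal block indexed by the coordinates of \(v\). This set is admissible.

For \(p\in\cP\), each of the three constraints containing \(v\) induces a distribution on the symbol of \(v\). Let \(\nu_v\) be the average of these three distributions. The \(v\)-block of a random member has expected squared norm \(3/m\) and mean \((3/m)\nu_v\), so
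\[
\tr C(p)_v=\frac3m\Bigl(1-\frac3m\|\nu_v\|^2\Bigr).
\]
A satisfying assignment therefore gives \(p^\star\in\cP\) with \(C(p^\star)\in\cC\).

Conversely, let \(\varepsilon:=1/(3m)\), and suppose \(p\in\cP\) has \(C(p)\in(1+\varepsilon)\cC\). Then \(\|\nu_v\|^2\ge8/9\) for every \(v\), so some symbol \(a_v\) has \(\nu_v(a_v)\ge8/9\). Each constraint containing \(v\) then gives \(a_v\) probability at least \(2/3\). A constraint on \((v,v')\) thus gives the pair \((a_v,a_{v'})\) probability at least \(1/3\), so it allows that pair. Hence \((a_v)\) is a satisfying assignment. An algorithm with the stated running time would contradict the lower bound above.
\end{proof}

\end{document}
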